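\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm}

\newcommand{\mC}{\bm{C}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\hmW}{\hat{\bm{W}}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\rho_{\operatorname{pos}}}
\newcommand{\cpost}{c_{\operatorname{pos}}}
\newcommand{\cpi}{c_\pi}

\title{BOUNDING THE ACTIVE SUBSPACE POSTERIOR ERROR WITH ONE SCALAR INEQUALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active subspaces lower the cost of Bayesian inversion by replacing the data misfit with a function of a few variables. The replacement changes the posterior. Constantine, Kent, and Bui-Thanh bounded the change in Hellinger distance for four approximations, built from exact or estimated eigenvectors and from exact or Monte Carlo averages. We give a one-page, self-contained proof of all four bounds. The idea is to write the squared Hellinger distance so that a pointwise inequality removes the normalizing constant of the approximate posterior. That constant, which is random under Monte Carlo averaging, never has to be estimated, and the four cases become one. The resulting bound is at least as strong as each of the originals. Two small examples show how (i) the Monte Carlo error and (ii) the Poincar\'e constant must be interpreted.
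\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian inverse problems often combine many parameters with an expensive forward model~\cite{Stuart2010}, and then Markov chain Monte Carlo (MCMC) is slow. Constantine, Kent, and Bui-Thanh~\cite{CKB} confine the chain to an \emph{active subspace} and average the data misfit over the other directions. Their main result~\cite[Theorem 3.1]{CKB} bounds the Hellinger distance from the posterior to four such approximations. Its proof has three stages: (i) a Hellinger estimate containing the approximate posterior's normalizing constant, (ii) a lower bound on that constant for each approximation, and (iii) four mean-squared error theorems imported from Constantine, Dow, and Wang~\cite{CDW}.

Later work has examined each stage. Teixeira Parente~\cite{TP} points out that integrals of the Monte Carlo misfit, which stage (ii) treats as deterministic, are random, and he restates the theory in a probabilistic framework. Teixeira Parente, et al.~\cite{TPWW} identify the Poincar\'e inequality behind stage (iii). Zahm, et al.~\cite{Zahm} and Cui and Tong~\cite{CuiTong} measure the error of an arbitrary subspace by a trace, a device we borrow. For the averaged misfit, Cui and Tong pass through the Kullback--Leibler divergence and obtain a Hellinger bound with the fourth root of this trace, where~\cite{CKB} has the square root. Stage (i) belongs to the stability theory of posteriors under deterministic~\cite{CL,Sprungk,Stuart2010} and random~\cite{LST} perturbations of the misfit.

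In this paper, we eliminate stage (ii). The new ingredient is an elementary inequality among four numbers, Lemma~\ref{lem:scalar}, which we have not found in the literature. Its integral is a Hellinger estimate whose constant does not depend on the approximation. Stage (iii) then takes three lines for all cases together; those lines condense the conditional variance argument of~\cite{CDW}. No result from~\cite{CDW} or~\cite{CKB} is assumed.

Section~\ref{sec:as} puts the four approximations in a common notation, and section~\ref{sec:post} states the theorem. Section~\ref{sec:ex} contains the two examples, and section~\ref{sec:end} discusses limitations. The whole proof is in Appendix~\ref{sec:proof}.

\section{Active subspaces}
\label{sec:as}

Fix a probability density $\rho$ on $\mathbb{R}^m$ and a differentiable function $f:\mathbb{R}^m\to[0,\infty)$ with $\int\|\nabla f\|^2\rho\,d\vx<\infty$. Write
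\begin{equation}
\label{eq:C}
\mC \;=\; \int \nabla f\,\nabla f^T\rho\,d\vx \;=\; \sum_{i=1}^m\lambda_i\,\vw_i\vw_i^T,
\qquad \lambda_1\geq\cdots\geq\lambda_m\geq0,
\end{equation}
with orthonormal $\vw_i$. Given $n<m$, collect these vectors in $\mW=[\mW_1\ \mW_2]$, where $\mW_1$ holds the first $n$. The range of $\mW_1$ is the active subspace.

\subsection{Exact and estimated subspaces}

In computations, $\mW$ is replaced by an estimate $\hmW$. To cover both, let $\mV=[\mV_1\ \mV_2]$ be any fixed orthogonal matrix partitioned in the same way, and set
\begin{equation}
\label{eq:eps}
\vy=\mV_1^T\vx,\qquad \vz=\mV_2^T\vx,\qquad
\varepsilon=\|\mW_1\mW_1^T-\mV_1\mV_1^T\|,
\end{equation}
where the matrix norm is the spectral norm. Denote the marginal and conditional densities induced by $\rho$ by $\rho(\vy)$ and $\rho(\vz|\vy)$.

The \emph{Poincar\'e constant} is a number $C$ such that, for almost every $\vy$ and every differentiable $\phi$,
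\begin{equation}
\label{eq:poincare}
\operatorname{Var}_{\rho(\cdot|\vy)}(\phi)\;\leq\;C^2\int\|\nabla\phi(\vz)\|^2\,\rho(\vz|\vy)\,d\vz .
\end{equation}
As usual, this includes the statement that $\phi$ is square-integrable when the right side is finite. Inequality \eqref{eq:poincare} is the hypothesis used in~\cite{CDW} and inherited by~\cite{CKB}; see~\cite{TPWW} and section~\ref{sec:annulus}. A standard Gaussian $\rho$ satisfies it with $C=1$ for every $\mV$~\cite{Chen}.

\subsection{Exact and Monte Carlo averages}

Define
\begin{equation}
\label{eq:g}
g_\infty(\vy)=\int f(\mV_1\vy+\mV_2\vz)\,\rho(\vz|\vy)\,d\vz,
\qquad
g_M(\vy)=\frac1M\sum_{j=1}^M f(\mV_1\vy+\mV_2\vz_j).
\end{equation}
The draws $\vz_j=\vz_j(\vy,\omega)$ are jointly measurable in $\vy$ and a random seed $\omega$. For each $\vy$, they are independent with density $\rho(\cdot|\vy)$; their dependence across different $\vy$ is arbitrary. We write $\E$ for the expectation over $\omega$. When $M=\infty$, nothing is random and $1/M=0$.

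The approximations called $g$, $\hat g$, $g_\varepsilon$, and $\hat g_\varepsilon$ in~\cite{CKB} are, in that order, the cases
\begin{equation}
\label{eq:cases}
(\mV,M)\;=\;(\mW,\infty),\quad(\mW,M),\quad(\hmW,\infty),\quad(\hmW,M).
\end{equation}
The first two have $\varepsilon=0$.

\section{Bounding the error in the posterior}
\label{sec:post}

Take $\rho$ to be the prior. For data $\vd\in\mathbb{R}^d$, a forward model $\vm$, and Gaussian noise of variance $\sigma^2$, the misfit is $f(\vx)=\|\vd-\vm(\vx)\|^2/(2\sigma^2)$. We use only the properties of $f$ listed in section~\ref{sec:as}. With $h(\vx)=g_M(\mV_1^T\vx)$, the posterior and its approximation are
\begin{equation}
\label{eq:post}
\post=\frac{e^{-f}\rho}{\cpost},\qquad
\pi=\frac{e^{-h}\rho}{\cpi},\qquad
\cpost=\int e^{-f}\rho\,d\vx,\qquad
\cpi=\int e^{-h}\rho\,d\vx .
\end{equation}
The Hellinger distance $H$ is normalized as in~\cite{CKB},
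\begin{equation}
\label{eq:H}
H^2(\post,\pi)\;=\;\frac12\int\big(\sqrt{\post}-\sqrt{\pi}\big)^2d\vx
\;=\;1-\int\sqrt{\post\,\pi}\,d\vx .
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\mV$ be an orthogonal matrix for which \eqref{eq:poincare} holds, and let $M\in\{1,2,\dots,\infty\}$. Then
\begin{equation}
\label{eq:main}
\E\,H^2(\post,\pi)\;\leq\;\frac{C^2}{8\,\cpost}\Big(1+\frac1M\Big)
\Big(\varepsilon^2\sum_{i\leq n}\lambda_i+\sum_{i>n}\lambda_i\Big).
\end{equation}
In particular, whenever the constant $L$ given by
\begin{equation}
\label{eq:L}
L^2\;=\;\frac18\left[\cpost\,\exp\Big(-\int f\rho\,d\vx\Big)\right]^{-1/2}
\end{equation}
is finite,
\begin{equation}
\label{eq:orig}
\big(\E\,H^2(\post,\pi)\big)^{1/2}\;\leq\;L\,C\,\big(1+M^{-1/2}\big)
\bigg(\varepsilon\Big(\sum_{i\leq n}\lambda_i\Big)^{1/2}+\Big(\sum_{i>n}\lambda_i\Big)^{1/2}\bigg).
\end{equation}
\end{theorem}

Substituting the cases \eqref{eq:cases} into \eqref{eq:orig} gives the four bounds of~\cite[Theorem 3.1]{CKB} with their original constants. The two Monte Carlo bounds are printed there without an expectation. Some average over the draws is necessary, because these bounds can fail for individual draws (section~\ref{sec:gauss}). The mean-squared form above implies the same bound for $\E\,H$. One may instead average the likelihood and consider the density $\bar\pi=\E[e^{-h}]\,\rho/\E\,\cpi$. The proof shows that $\bar\pi$ satisfies \eqref{eq:main} and \eqref{eq:orig} as well.

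\subsection{Removing the normalizing constant}

Both our proof and the original pass through an estimate
\begin{equation}
\label{eq:K}
H^2(\post,\pi)\;\leq\;K\int(f-h)^2\rho\,d\vx .
\end{equation}
In~\cite{CKB}, $K=1/(8\sqrt{\cpost\cpi})$, and $\cpi$ is then bounded below using the identity $\int h\rho\,d\vx=\int f\rho\,d\vx$. For finite $M$, this identity holds only on average, and $\cpi$ can be arbitrarily small. Thus $K$ is random and cannot be pulled out of an expectation.

The familiar way to avoid $\cpi$ is the triangle inequality for the normalized functions $e^{-f/2}$ and $e^{-h/2}$; compare~\cite{CL}. It gives $K=1/(2\cpost)$, which is about $4L^2$ for a nearly constant misfit, so it does not recover \eqref{eq:orig}. Lemma~\ref{lem:scalar} gives $K=1/(8\cpost)$ for every $h\geq0$. This constant is deterministic and never exceeds $L^2$.

\subsection{Linear forward model}

The gap between the two constants can be large. Let $\rho$ be a standard Gaussian, let $\vm(\vx)=\mG\vx$ with $\mG$ of rank $d$, and put $\bm{\Sigma}=\mG\mG^T+\sigma^2\bm{I}$. Gaussian integration gives
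\begin{equation}
\cpost=\frac{\sigma^d}{\sqrt{\det\bm{\Sigma}}}\,\exp\Big(-\frac12\vd^T\bm{\Sigma}^{-1}\vd\Big),
\qquad
\int f\rho\,d\vx=\frac{\|\mG\|_F^2+\|\vd\|^2}{2\sigma^2}.
\end{equation}
As $\sigma\to0$, the constant $1/(8\cpost)$ grows like $\sigma^{-d}$, while $L^2$ grows exponentially in $\sigma^{-2}$.

\section{Two-parameter examples}
\label{sec:ex}

These examples play no part in the proof. They show that the expectation in \eqref{eq:orig} and the conditioning in \eqref{eq:poincare} cannot be dropped. Both use $m=2$, $n=1$, $\mV=\mW$, $\vd=0$, and $\sigma=1$.

\subsection{Gaussian prior}
\label{sec:gauss}

Let $\rho$ be a standard Gaussian and $\vm(\vx)=[x_1,\ x_1x_2/2]^T$. Then
\begin{equation}
f=\frac{x_1^2}{2}\Big(1+\frac{x_2^2}{4}\Big),\qquad
\mC=\operatorname{diag}\Big(\frac{27}{16},\frac{3}{16}\Big),\qquad
\int f\rho\,d\vx=\frac58 .
\end{equation}
Jensen's inequality gives $L^2\leq e^{5/8}/8<1$, so the right side of \eqref{eq:orig} is less than $\sqrt3/2$.

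Fix a finite $M$, use the same draws $z_j$ for every $y=x_1$, and let $S$ be the mean of their squares. Then $\cpi=(2+S/4)^{-1/2}$, and under $\pi$ the variable $x_1$ is a centered Gaussian with variance $(2+S/4)^{-1}$. As $S\to\infty$, the density $\pi$ concentrates on the line $x_1=0$, so $H(\post,\pi)\to1$; also $\cpi\to0$. Since $S$ is unbounded, \eqref{eq:orig} without the expectation fails with positive probability.

\subsection{Uniform prior on an annulus}
\label{sec:annulus}

Let $M=\infty$, and let $\rho$ be uniform on $1<\|\vx\|<\sqrt3$. This prior has mean zero and identity covariance. It satisfies an unconditional Poincar\'e inequality, because its domain is smooth, bounded, and connected.

Take $\vm(\vx)=\psi(x_1)\chi(x_2)$ with $\psi$ and $\chi$ smooth, where $\psi\not\equiv0$ is supported in $[-\frac12,\frac12]$, and $\chi$ equals $0$ below $-\frac12$ and $1$ above $\frac12$. Then $\partial f/\partial x_2$ is supported in $[-\frac12,\frac12]^2$, which lies in the hole. Hence $\lambda_1>\lambda_2=0$ and $y=x_1$. Any finite $C$ in \eqref{eq:orig} would force $\pi=\post$. But $\pi$ is even in $x_2$ and $\post$ is not. So $C$ must refer to the conditional densities, as emphasized in~\cite{TPWW}.

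\section{Summary and conclusions}
\label{sec:end}

We have derived the four Hellinger bounds of~\cite{CKB} from one scalar inequality and one five-line computation. The argument needs no lower bound on an approximate normalizing constant and no separate treatment of estimated eigenvectors. It also justifies the original constant $L$ when the misfit approximation is random.

The saving is in the structure of the proof: Lemma~\ref{lem:scalar} is about as long as stage (i) of the original, but it makes stage (ii) unnecessary. Two limitations of the theorem remain. The bound still deteriorates as $\cpost\to0$, that is, for very informative data. In that regime, subspaces defined by averaging against the posterior have better guarantees~\cite{CuiTong,Zahm}. Also, hypothesis \eqref{eq:poincare} can fail for common priors such as products of exponentials~\cite{TPWW}.

\appendix

\section{Proof of Theorem \ref{thm:main}}
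\label{sec:proof}

We begin with the scalar inequality.

\begin{lemma}
\label{lem:scalar}
For $a,b\in(0,1]$ and $A,B>0$,
\begin{equation}
\label{eq:scalar}
\frac{a+b}{A+B}-\sqrt{\frac{ab}{AB}}\;\leq\;\frac{(\log a-\log b)^2}{8A}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\frac12|\log(a/b)|$ and $s=\frac12|\log(A/B)|$. Then
\[
a+b\;=\;2\sqrt{ab}\,\cosh t\;=\;\max(a,b)\,(1+e^{-2t}),
\]
and the same holds for $A$, $B$, and $s$. By the first equality, the left side of \eqref{eq:scalar} is
\[
\frac{a+b}{A+B}\,\Big(1-\frac{\cosh s}{\cosh t}\Big).
\]
If $t\leq s$, this is nonpositive. If $t>s$, the second equality bounds the first factor by $\max(a,b)/\max(A,B)\leq1/A$. The second factor is at most $1-1/\cosh t\leq1-e^{-t^2/2}\leq t^2/2$.
\end{proof}

Let $v(\vy)$ be the variance of $f(\mV_1\vy+\mV_2\vz)$ under $\rho(\vz|\vy)$. The $\vz$-gradient of this function is $\mV_2^T\nabla f$, which is square-integrable for almost every $\vy$. By \eqref{eq:poincare}, $v$ and $g_\infty$ are therefore finite almost everywhere. Thus $0\leq h<\infty$ almost everywhere, and $\cpi>0$. Now
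\begin{align}
8\,\cpost\,\E\,H^2(\post,\pi)
&=8\,\cpost\,\E\int\left(\frac{e^{-f}+e^{-h}}{\cpost+\cpi}
-\sqrt{\frac{e^{-f}e^{-h}}{\cpost\,\cpi}}\right)\rho\,d\vx
\label{eq:p1}\\
&\leq\E\int(f-h)^2\rho\,d\vx
\label{eq:p2}\\
&=\Big(1+\frac1M\Big)\int v(\vy)\,\rho(\vy)\,d\vy
\label{eq:p3}\\
&\leq C^2\Big(1+\frac1M\Big)\int\|\mV_2^T\nabla f\|^2\rho\,d\vx
\label{eq:p4}\\
&=C^2\Big(1+\frac1M\Big)\sum_{i=1}^m\lambda_i\,\|\mV_2^T\vw_i\|^2 .
\label{eq:p5}
\end{align}
Line \eqref{eq:p1} is \eqref{eq:H}, since the first fraction integrates to $1$ against $\rho$. Line \eqref{eq:p2} is Lemma~\ref{lem:scalar} with $(a,b,A,B)=(e^{-f},e^{-h},\cpost,\cpi)$. For line \eqref{eq:p3}, use Tonelli's theorem to integrate over $\vz$ and $\omega$ with $\vy$ fixed. Then $f$ depends only on $\vz$ and $h$ only on $\omega$, so they are independent. They have the same mean $g_\infty(\vy)$, and their variances are $v(\vy)$ and $v(\vy)/M$. Line \eqref{eq:p4} is hypothesis \eqref{eq:poincare}. In line \eqref{eq:p5}, the integral and the sum both equal $\operatorname{trace}(\mV_2^T\mC\mV_2)$ by \eqref{eq:C}.

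Every $\|\mV_2^T\vw_i\|$ is at most $1$. For $i\leq n$, we have $\mW_1\mW_1^T\vw_i=\vw_i$, and $\mV_2^T\mV_1=0$ gives
\[
\|\mV_2^T\vw_i\|\;=\;\|\mV_2^T(\mW_1\mW_1^T-\mV_1\mV_1^T)\vw_i\|\;\leq\;\varepsilon .
\]
This proves \eqref{eq:main}. Jensen's inequality gives $\exp(-\int f\rho\,d\vx)\leq\cpost$, which is the statement $1/(8\cpost)\leq L^2$. Taking square roots in \eqref{eq:main} and using $\sqrt{p+q}\leq\sqrt p+\sqrt q$ yields \eqref{eq:orig}. The theorem is proved.

For the remark about $\bar\pi$, replace $\cpi$ by $\E\,\cpi$ on the right side of \eqref{eq:p1}. Since $\E\sqrt{e^{-h}}\leq\sqrt{\E\,e^{-h}}$, the result is at least $8\,\cpost\,H^2(\post,\bar\pi)$. Lemma~\ref{lem:scalar} allows any $B>0$, so the remaining lines are unchanged.

\end{document}
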